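# Adaptive Dynamic Programming With Arbitrary Finite Relative Errors: A Doubling Algorithm and Matching Limits for Monotone Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**—For deterministic discrete-time systems satisfying $J^*(F(x,u))\le\gamma U(x,u)$, Liu and Wei proved that value iteration stays bounded if each iteration is accurate within a factor $\sigma<1+1/\gamma$. In this paper, that restriction is removed by a doubling adaptive dynamic programming (ADP) algorithm whose critics depend on two states. The model is assumed known, and the actors and critics are assumed to have a uniform relative error $\sigma$. For every finite $\sigma$, $O(\log\gamma)$ iterations give a stabilizing controller whose cost is $O(\gamma^{\log_2\sigma})$ times the optimum. Two converse theorems are proved for monotone, positively homogeneous schemes on finite plants, with deterministic controllers that read a bounded number of stored values per step. If the critics are updated by one-step backups, the condition of Liu and Wei is necessary for any performance guarantee. If critics are combined two at a time, then the exponent $\log_2\sigma$ cannot be improved, whatever their number and their arguments.

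**Index Terms**—Adaptive dynamic programming (ADP), doubling algorithm, finite approximation errors, lower bounds, optimal control, stability.

## I. Introduction

The Hamilton–Jacobi–Bellman (HJB) equation of a nonlinear system can rarely be solved exactly. Adaptive dynamic programming (ADP) replaces the performance index function and the control law by approximators, called the critic and the actor, and improves them iteratively [1], [2]. Every iteration commits an error. A basic question is how large these errors may be before the controller fails.

For undiscounted problems, Liu and Wei [4] gave an answer based on the inequality $J^*(F(x,u))\le\gamma U(x,u)$ of relaxed dynamic programming [3]. The constant $\gamma$ acts as an effective horizon. They showed that the iterates stay within a fixed multiple of the optimum if the error factor satisfies $\sigma<1+1/\gamma$. Heydari [5], [6] obtained stability for errors that are a small fraction of the one-step utility. For discounted problems, the amplification of errors was reduced from quadratic to linear in the horizon in [7] and [8]. In all these results, the permitted error shrinks at least inversely with the horizon. For $\gamma=1000$, the condition of [4] asks for an accuracy of 0.1% at every state.

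Another line of work composes costs between pairs of states. Doubling is classical for Riccati equations [9]. Goal-dependent critics go back to Kaelbling [10], who observed that composing them requires overestimates. Jurgenson et al. [11] introduced recursive midpoint prediction and bounded its additive errors over a finite horizon. Park et al. [12] use the same divide-and-conquer idea to reduce accumulated bias. It is also well known, from approximate shortest paths [13] and pairwise summation [14], that a balanced computation of $N$ terms compounds a relative error only $\log_2N$ times. These ideas are used here and are not claimed as new. To our knowledge, they have not led to an infinite-horizon stability theorem under large errors, and the best performance attainable under such errors has not been determined.

This paper settles both questions for deterministic systems that satisfy the above inequality, with the converse results restricted to monotone homogeneous schemes. First, the worst-case effect of a relative error $\sigma$ on a doubling algorithm is identified up to a constant factor. The sum of utilities is replaced by their $\ell^\alpha$ quasi-norm, where $\alpha=1/(1+\log_2\sigma)$. Second, for every finite $\sigma$, the actors yield a stabilizing controller with cost ratio $O(\gamma^{\log_2\sigma})$. A static feedback is also obtained if an accurate online minimization over $O(\log\gamma)$ states is allowed. Next, the condition $\sigma<1+1/\gamma$ is shown to be necessary for all monotone schemes with one-step backups. Finally, the order $\gamma^{\log_2\sigma}$ is shown to be optimal among all monotone schemes that combine two values at a time. Both converse results allow any deterministic controller that reads a bounded number of stored values per step.

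The remainder of the paper is arranged as follows. Section II states the problem. Section III derives and analyzes the algorithm, and Section IV constructs the controllers. Section V proves the converse theorems. Section VI gives two examples, and Section VII concludes.

## II. Problem Statement

Consider the deterministic system

$$x_{k+1}=F(x_k,u_k),\qquad k=0,1,2,\ldots \tag{1}$$

The state and control sets are arbitrary, and the admissible controls may depend on the state. The usual case is $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$. Given a utility $U\ge0$, the performance index function is

$$J(x_0,\underline u)=\sum_{k=0}^\infty U(x_k,u_k).$$

Its infimum $J^*$ over all control sequences satisfies the HJB equation

$$J^*(x)=\inf_u\{U(x,u)+J^*(F(x,u))\}. \tag{2}$$

*Assumption 1:* $F(0,0)=0$, $U(0,0)=0$, and $0<J^*(x)<\infty$ for $x\ne0$.

*Assumption 2:* The infimum in (2) is attained.

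*Assumption 3:* There is a finite $\gamma>0$ such that $J^*(F(x,u))\le\gamma U(x,u)$ for all $x,u$.

*Assumption 4:* A function $\Psi$ with $J^*\le\Psi\le\delta J^*$ is available, where $\delta<\infty$.

Assumptions 3 and 4 are conditions (30) and (31) of [4]. By (2) and Assumption 3,

$$J^*(x)\le(\gamma+1)U(x,u)\qquad\text{for all }x,u. \tag{3}$$

Hence $\Psi(x)=(\gamma+1)\inf_uU(x,u)$ always satisfies Assumption 4, with $\delta=\gamma+1$.

A controller is called *stabilizing* if $J^*(x_k)\le C\lambda^kJ^*(x_0)$ along all closed-loop trajectories, for some $C<\infty$ and $\lambda<1$. On $\mathbb R^n$, this gives global asymptotic stability when $J^*$ lies between two class-$\mathcal K_\infty$ functions of $|x|$. It gives exponential stability when these functions are quadratic.

The result of [4, Theorem 3.3] is as follows. Suppose that $\hat V_0$ satisfies Assumption 4, that $\hat V_i(x)\le\sigma\inf_u\{U(x,u)+\hat V_{i-1}(F(x,u))\}$, and that

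$$\sigma<1+1/\gamma. \tag{4}$$

Then

$$\limsup_{i\to\infty}\hat V_i\le\frac{\sigma}{1-\gamma(\sigma-1)}\,J^*, \tag{5}$$

uniformly in the ratio $\hat V_i/J^*$. Our goal is to control (1) without (4). Throughout, $\sigma>1$ is any finite number, and

$$\beta=\frac{\gamma}{\gamma+1},\qquad s=\log_2\sigma,\qquad \alpha=\frac1{1+s},\qquad \rho=\sigma^5(1+s)^{1+s}(\gamma+1)^s. \tag{6}$$

For a nonnegative sequence $a$, write $\|a\|_\alpha=(\sum_ka_k^\alpha)^{1/\alpha}$.

## III. Properties of the Doubling ADP Algorithm With Finite Approximation Errors

### A. Derivation of the Doubling ADP Algorithm

The critic $\hat D_i(x,y)\in[0,\infty]$ estimates the cost of steering $x$ to $y$. Let $\hat D_0\equiv\infty$. At iteration $i\ge1$, an *option* for the pair $(x,y)$ is either

- a control $u$ with $F(x,u)=y$, whose *price* is $U(x,u)$, or
- an intermediate state $z$, whose price is $\hat D_{i-1}(x,z)+\hat D_{i-1}(z,y)$.

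Let $\Gamma_i(x,y)$ be the infimum of these prices. If it is infinite, set $\hat D_i(x,y)=\infty$. Otherwise, the actor selects an option $\hat m_i(x,y)$, and the actor and critic satisfy

$$\text{price of }\hat m_i(x,y)\ \le\ \hat D_i(x,y)\ \le\ \sigma\,\Gamma_i(x,y). \tag{7}$$

Fix $\theta\ge1$. A goal actor $\hat g_i$ defines the iterative performance index function $\hat V_i$ and satisfies

$$\hat V_i(x):=\hat D_i(x,\hat g_i(x))+\theta\Psi(\hat g_i(x))\ \le\ \sigma\inf_y\{\hat D_i(x,y)+\theta\Psi(y)\}. \tag{8}$$

Within (7) and (8), the errors may depend on $i$, $x$ and $y$ in any way.

*Remark 3.1:* Errors of both signs are covered. Suppose that the actor's price is at most $\sigma_a\Gamma_i$, and that the trained critic is within a factor $\sigma_c$ above or below this price. Multiplying the critic by $\sigma_c$ gives (7) with $\sigma=\sigma_a\sigma_c^2$.

*Remark 3.2:* Compared with [4], the size of the error is unrestricted, but more is asked of the approximator in two other respects. The critic has two state arguments. It must also be infinite on pairs that cannot be joined in at most $2^{i-1}$ steps, since a selected control has to reach $y$ exactly. Example 6.2 constructs such critics for a class of nonlinear systems.

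### B. Properties of the Doubling ADP Algorithm

Let $D^*(x,y)$ and $D_\alpha(x,y)$ be the infima of $\sum_kU_k$ and of $\|(U_k)\|_\alpha$, respectively, over trajectories of finite positive length from $x$ to $y$. Here $U_k=U(x_k,u_k)$. The first lemma combines the alphabetic code of Gilbert and Moore [15] with the weights of Campbell [16].

**Lemma 3.1:** For $a_1,\ldots,a_N\ge0$, there is an ordered full binary tree with $N$ leaves whose depths $\ell_k$ satisfy

$$\max_k\ell_k\le\log_2N+3,\qquad \sum_k\sigma^{\ell_k}a_k\le\sigma^3\|a\|_\alpha .$$

*Proof:* Let $S=\sum_ka_k^\alpha$. If $S=0$, take a balanced tree. Otherwise, put

$$p_k=\frac{a_k^\alpha}{2S}+\frac1{2N},\qquad t_k=p_1+\cdots+p_{k-1}+\frac{p_k}2 .$$

Halve $[0,1)$ repeatedly until each interval contains at most one $t_k$. Discard the empty intervals and suppress nodes with a single child.

All other points are farther than $p_k/2$ from $t_k$. Therefore,

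$$\ell_k\le\lceil\log_2(2/p_k)\rceil\le\log_2(1/p_k)+2.$$

Since $p_k\ge1/(2N)$, the depth bound follows. For $a_k>0$, we also have

$$\sigma^{\ell_k}a_k\le\sigma^2p_k^{-s}a_k\le\sigma^3S^sa_k^{1-\alpha s}=\sigma^3S^sa_k^\alpha .$$

Summing gives $\sigma^3S^{1+s}=\sigma^3\|a\|_\alpha$. ∎

The next theorem needs none of Assumptions 1–4.

**Theorem 3.1:** Let (7) hold. For every $N$-step trajectory from $x$ to $y$, with $N\ge1$, and every $i\ge\log_2N+4$,

$$\hat D_i(x,y)\le\sigma^4\|(U_0,\ldots,U_{N-1})\|_\alpha . \tag{9}$$

Moreover,

$$\hat D_i\ge D^*\ \text{ for all } i,\qquad \limsup_{i\to\infty}\hat D_i\le\sigma^4D_\alpha .$$

If $\hat D_i=\sigma\Gamma_i$ at every iteration, then $\hat D_i\ge\sigma D_\alpha$ for all $i$.

*Proof:* Label the leaves of an ordered full binary tree of height $H$ by the steps of the trajectory. We claim that

$$\hat D_i(x,y)\le\sum_k\sigma^{\ell_k+1}U_k\qquad\text{for all }i\ge H+1.$$

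For $H=0$, use the control as an option in (7). For $H>0$, use the state that separates the two subtrees of the root, and apply the induction hypothesis to each subtree. Lemma 3.1 now gives (9), and (9) gives the bound on the upper limit.

The inequality $\hat D_i\ge D^*$ follows by induction from $\hat D_i\ge\Gamma_i$ and the triangle inequality for $D^*$.

Finally, concavity gives $(a^\alpha+b^\alpha)^{1/\alpha}\le2^s(a+b)=\sigma(a+b)$. Concatenating trajectories, we get

$$D_\alpha(x,y)\le\sigma\big(D_\alpha(x,z)+D_\alpha(z,y)\big).$$

Thus, if $\hat D_{i-1}\ge\sigma D_\alpha$, every option for $(x,y)$ has price at least $D_\alpha(x,y)$. Hence $\sigma\Gamma_i\ge\sigma D_\alpha$, and the last assertion follows by induction. ∎

The worst-case limit of the critic is therefore $D_\alpha$, up to a factor that does not depend on the plant. We now compare this quantity with the optimal cost.

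**Lemma 3.2:** Let Assumptions 1–3 hold. Along a trajectory that attains the infimum in (2) at each step,

$$J^*(x_k)\le\beta^kJ^*(x_0),\qquad \|(U_k)_{k\ge0}\|_\alpha\le(1+s)^{1+s}(\gamma+1)^sJ^*(x_0).$$

*Proof:* Put $T_k=J^*(x_k)$. The case $T_0=0$ is trivial, so normalize $T_0=1$. From $T_k=U_k+T_{k+1}$ and $T_{k+1}\le\gamma U_k$, we get $T_{k+1}\le\beta T_k$. Hence $T_k\le\beta^k$ and $T_k=\sum_{l\ge k}U_l$.

Let $q_k=(1-\beta)\beta^k$, $w_k=q_k^{\alpha-1}$ and $w_{-1}=0$. The weights $w_k$ increase, so

$$\sum_kw_kU_k=\sum_k(w_k-w_{k-1})T_k\le\sum_k(w_k-w_{k-1})\beta^k=\sum_kq_k^\alpha .$$

Since $w_k^{-\alpha/(1-\alpha)}=q_k^\alpha$, Hölder's inequality yields

$$\sum_kU_k^\alpha\le\Big(\sum_kw_kU_k\Big)^\alpha\Big(\sum_kq_k^\alpha\Big)^{1-\alpha}\le\sum_kq_k^\alpha=\frac{(1-\beta)^\alpha}{1-\beta^\alpha}.$$

Use $1-\beta^\alpha\ge\alpha(1-\beta)$ and raise both sides to the power $1/\alpha=1+s$. ∎

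**Theorem 3.2:** Let Assumptions 1–4, (7) and (8) hold. Then, for every $i\ge4$,

$$J^*\le\hat V_i\le\Big(\rho+\sigma\theta\delta\,\beta^{2^{i-4}}\Big)J^*. \tag{10}$$

*Proof:* The lower bound follows from $\hat D_i\ge D^*$, $\theta\Psi\ge J^*$ and $D^*(x,y)+J^*(y)\ge J^*(x)$.

For the upper bound, follow the trajectory of Lemma 3.2 from $x$ for $N=2^{i-4}$ steps. By (9), $\hat D_i(x,x_N)\le(\rho/\sigma)J^*(x)$. Also, $\Psi(x_N)\le\delta\beta^NJ^*(x)$. Take $y=x_N$ in (8). ∎

Unlike (5), the bound (10) is finite for every $\sigma$. Its transient term decays doubly exponentially in $i$.

## IV. Implementation of the Control Scheme

A bound on the critic does not by itself give a stabilizing controller, because the error in $\hat V_i$ may be much larger than the utility of one step. This section obtains a decreasing quantity from the left inequality in (7).

### A. Control by the Actors

The controller stores a list $\mathcal L=((j_1,y_1),\ldots,(j_r,y_r))$ of iteration indices and states, which is initially empty. At state $x$, it does the following.

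1. If the list is empty, insert $(i,\hat g_i(x))$.
2. Let $(j,y)$ be the first entry. While $\hat m_j(x,y)$ is a state $z$, replace this entry by $(j-1,z),(j-1,y)$, and repeat with the new first entry.
3. When the selected option is a control $u$, delete the first entry and apply $u$.

With $y_0=x$, define the value of the list by

$$P(x,\mathcal L)=\sum_{l=1}^r\hat D_{j_l}(y_{l-1},y_l)+\theta\Psi(y_r).$$

**Theorem 4.1:** Let Assumptions 1 and 4 and the left inequality in (7) hold. Suppose that the function $\hat V_i$ defined in (8) satisfies $\hat V_i\le\theta\Psi/2$. Then the controller is well defined. It uses at most $i+1$ actor evaluations per step and stores at most $i$ entries. Its cost and trajectory satisfy

$$J(x_0,\underline u)\le\hat V_i(x_0),\qquad J^*(x_k)\le\theta\delta\,2^{-k/2^{i-1}}J^*(x_0). \tag{11}$$

*Proof:* After an insertion in step 1, $P=\hat V_i(x)$ is finite. By the left inequality in (7), step 2 does not increase $P$. In step 3, $F(x,u)=y$ and $U(x,u)\le\hat D_j(x,y)$. Therefore, steps 2 and 3 turn $\mathcal L$ into a list $\mathcal L'$ with

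$$U(x,u)+P(F(x,u),\mathcal L')\le P(x,\mathcal L). \tag{12}$$

Since $\hat D_0\equiv\infty$, an option of finite price at index 1 is a control. So step 2 ends after at most $i$ evaluations. During step 2, the indices are strictly increasing, except that the first two may be equal. After step 3, they are strictly increasing. This gives the storage bound.

Call the period from an insertion until the list is empty a *round*. A round lasts between $1$ and $2^{i-1}$ steps. If it leads from $x$ to $y$, then (12) gives

$$\text{cost of the round}+\theta\Psi(y)\le\hat V_i(x)\le\theta\Psi(x)/2 .$$

Because $\theta\Psi(y)\ge\hat V_i(y)$, these inequalities telescope to the first bound in (11). They also show that $\Psi$ is at least halved in each round.

By time $k$, the number of completed rounds is some $r\ge\lfloor k/2^{i-1}\rfloor$. The cost incurred after these rounds is at most $\theta2^{-r-1}\Psi(x_0)$, and it is at least $J^*(x_k)$. This proves the second bound. ∎

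**Corollary 4.1:** Let Assumptions 1–4, (7) and (8) hold with any finite $\sigma>1$. Let $0<\varepsilon\le1$, and choose

$$\theta\ge4\rho,\qquad i\ge4+\log_2\Big((\gamma+1)\ln\frac{\sigma\theta\delta}{\varepsilon}\Big). \tag{13}$$

Then the controller is stabilizing, and its cost is at most $(\rho+\varepsilon)J^*(x_0)$ for every $x_0$.

*Proof:* Since $\beta\le e^{-1/(\gamma+1)}$, Theorem 3.2 gives $\hat V_i\le(\rho+\varepsilon)J^*\le2\rho J^*\le\theta\Psi/2$. Apply Theorem 4.1. ∎

For $\theta=4\rho$, $\delta=\gamma+1$ and fixed $\sigma,\varepsilon$, condition (13) requires $\log_2\gamma+O(\log\log\gamma)$ iterations as $\gamma\to\infty$.

### B. Static State Feedback

The memory can be exchanged for an online minimization over at most $i$ states. Let $W(x)$ be the infimum of $P(x,\mathcal L)$ over all lists, including the empty one, with $1\le j_1<\cdots<j_r\le i$.

Fix $0<\eta<1$. For each $x$, choose a nonempty list of this kind such that

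$$P(x,\mathcal L)\le W(x)+\eta\inf_uU(x,u). \tag{14}$$

Let $\mu(x)$ be the control that steps 2 and 3 produce from this list.

**Theorem 4.2:** Under the hypotheses of Corollary 4.1, a list satisfying (14) exists for each $x$. Furthermore, $J^*\le W\le(\rho+\varepsilon)J^*$ and

$$W(F(x,\mu(x)))\le W(x)-(1-\eta)U(x,\mu(x)). \tag{15}$$

The feedback $\mu$ is stabilizing, and its cost is at most $(\rho+\varepsilon)J^*/(1-\eta)$.

*Proof:* Every list has value at least $J^*(x)$, because $\hat D_j\ge D^*$. The list $((i,\hat g_i(x)))$ has value $\hat V_i(x)$. This proves the bounds on $W$. Since $\hat V_i\le\theta\Psi$, it also shows that excluding the empty list does not change the infimum.

For $x\ne0$, the tolerance in (14) is positive by (3). For $x=0$, we have $\hat V_i(0)=0$. So (14) can always be met.

The list $\mathcal L'$ in (12) has strictly increasing indices and is therefore admissible in the definition of $W$. Thus (12) and (14) imply (15). Summing (15) gives the cost bound. By (3), $U(x,\mu(x))\ge W(x)/((\gamma+1)(\rho+\varepsilon))$, so $W$ decreases geometrically. ∎

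## V. Limits of ADP Schemes With Finite Approximation Errors

### A. Monotone Schemes

To compare algorithms, we consider plants with finitely many states and controls, and we regard each stored critic value as a node of a computation.

**Definition 5.1:** A *monotone scheme* is a finite acyclic computation whose input nodes are the utilities $U(x,u)$. Its structure may depend in any way on $F$, $\gamma$ and $\sigma$.

Every other node $g$, called a *gate*, has a finite nonempty set of options. The price of an option is $\varphi(v(a_1),\ldots,v(a_r))$, where the $v(a_l)$ are the values of earlier nodes. The function $\varphi:[0,\infty)^r\to[0,\infty)$ is nondecreasing and positively homogeneous of degree one, and it may differ between options. Let $t(g)$ be the least price.

A *run* gives each input its utility as value. It assigns to each gate a selected option and a value such that

$$\text{price of the selected option}\le v(g)\le\sigma\,t(g). \tag{16}$$

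The scheme is *one-step* if each gate is attached to a state $x$ and reads only utilities $U(x,\cdot)$ and gates attached to $x$ or to its successors. It is *binary* if every option has $r\le2$.

**Definition 5.2:** An *$M$-read controller* is a deterministic controller with arbitrary memory that knows $F$, $\gamma$, $\sigma$ and the scheme. At each time step, it may adaptively read the values and selected options of $M$ nodes. It also observes the state and the utility that it pays.

One-step schemes include value iteration, its action-dependent and damped forms, and nonnegative combinations of any number of earlier critics. Binary schemes allow critics with any number of state arguments.

Algorithm (7), (8) is a binary scheme. Its infinite entries are determined by $F$ and can be omitted. The function $\Psi$ can be computed by gates from $(\gamma+1)\min_uU(x,u)$, which gives $\delta=\sigma(\gamma+1)$. The controller of Section IV-A is an $(i+1)$-read controller.

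Both lower bounds use the same plant. It has an initial state $x_0$, the origin, and $K$ *corridors* of length $N\ge2$. Corridor $j$ has states $(j,1),\ldots,(j,N-1)$, and $(j,N)$ denotes the origin. The transitions are as follows.

- From any nonzero state, one may move to $(j,1)$, for any $j$, with utility $c^j_0$.
- From $(j,k)$, one may also move to $(j,k+1)$ with utility $c^j_k$.
- The origin is absorbing and has zero utility.

The positive numbers $c^j_0,\ldots,c^j_{N-1}$ are called the *tolls* of corridor $j$. All inputs that carry the same toll are treated as one node. To reach the origin from $x_0$, one must pay all $N$ tolls of some corridor. Assumptions 1 and 2 clearly hold.

### B. Necessity of the Condition for One-Step Schemes

The following proof hides one good corridor among many, as is common in query lower bounds for planning [17].

**Theorem 5.1:** Let $\sigma\ge1+1/\gamma$, and let $M$ and $T$ be positive integers. There is a finite $F$ with the following property. For every one-step scheme and every $M$-read controller, there are a utility satisfying Assumptions 1–3 and a run such that

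$$J^*(x_k)=J^*(x_0)\ \text{ for all }k\le T,\qquad J(x_0,\underline u)\ge(T/\gamma)J^*(x_0).$$

*Proof:* A run for one value of $\sigma$ is also a run for any larger value, so assume $\sigma=1/\beta$. Take $N\ge T+\gamma$ and $K>T(M+1)$.

As a reference, give all tolls the value 1. Let $\bar v$ be the corresponding run without errors, in which cheapest options are selected. Simulate the controller for $T$ steps on this run. Since $K>T(M+1)$, there is a corridor $j$ such that none of its tolls is paid or read, and no gate attached to its states is read.

Change the tolls of this corridor to $c^j_k=\beta^{k+1}$. Their sum is less than $\gamma$, so $J^*\le\gamma$ everywhere. Hence Assumption 3 holds for transitions with toll 1. For the changed tolls, it holds because

$$J^*((j,k+1))\le\sum_{l>k}\beta^{l+1}=\gamma c^j_k.$$

Define the gate values in order by

$$v(g)=\min\{\bar v(g),\ \sigma t(g)\}.$$

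Then $v\le\bar v$. Monotonicity gives $t(g)\le\bar v(g)$, so $t(g)\le v(g)\le\sigma t(g)$.

Put $k(g)=k$ if $g$ is attached to $(j,k)$ with $k<N$, and put $k(g)=0$ otherwise. We claim that

$$v(g)\ge\beta^{k(g)}\bar v(g).$$

Indeed, by induction and the one-step property, every node read by $g$ has at least $\beta^{k(g)+1}$ times its reference value. Monotonicity and homogeneity give $t(g)\ge\beta^{k(g)+1}\bar v(g)$, and the claim follows from $\sigma\beta=1$.

Consequently, $v(g)=\bar v(g)$ at every gate outside corridor $j$. At these gates, keep the reference option, whose price is at most $\bar v(g)$. At the other gates, select a cheapest option. This defines a run.

For $T$ steps, the controller receives exactly the reference answers. It therefore avoids corridor $j$ and pays $T\ge(T/\gamma)J^*(x_0)$. At every time $k\le T$, finishing its current corridor would cost at least $N-T\ge\gamma$. Entering corridor $j$ thus remains optimal, and $J^*(x_k)=J^*(x_0)$. ∎

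*Remark 5.1:* Conversely, suppose that (4) holds, and run ordinary value iteration from $\theta\Psi$ with errors (16). By (5), $\hat V_i\le\theta\Psi/2$ for large $\theta$ and then large $i$. Apply its $i$ actors periodically in reverse order, as in [7]. The telescoping argument of Theorem 4.1 bounds the cost by $\hat V_i$. Hence one-step schemes can guarantee a finite cost ratio *if and only if* (4) holds.

### C. Optimality of the Exponent for Binary Schemes

In a binary scheme, a single gate may search all corridors at once, so the preceding argument does not apply. Instead, the tolls and the errors are chosen in response to the controller's reads.

**Theorem 5.2:** Let $\sigma>1$ and $\gamma\ge2$, and let $M$ be any positive integer. There is a finite $F$ with the following property. For every binary scheme and every $M$-read controller, there are a utility satisfying Assumptions 1–3 and a run such that

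$$J(x_0,\underline u)\ge\frac{1+(\gamma/2)^s}{2}\,J^*(x_0).$$

*Proof:* Let $N=2^h$ be the largest power of two not exceeding $\gamma$. Put

$$R=\sigma^h=N^s,\qquad T=\lceil NR\rceil,\qquad K>T(M+1)N/2 .$$

We simulate the controller for $T$ steps, counting each payment as a read of the corresponding input.

*Step 1: Caps.* We maintain tolls, initially equal to 1, and a *cap* $\kappa(a)$ for each node, initially infinite. Gate values are defined in order by

$$v(g)=\min\{\sigma t(g),\ \kappa(g)\}. \tag{17}$$

Two properties will be preserved.

(a) No input exceeds its cap.

(b) Each gate with a finite cap has a *designated* option. The arguments of this option have finite caps, and its price evaluated at those caps is at most the cap of the gate.

Call a node *pinned* if its value equals its cap. Select the designated option at pinned gates and a cheapest option at all other gates. Every value is at most its cap, so (b) and (17) show that this is a run.

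*Step 2: Answering a read.* Suppose that node $q$ is read. From every unpinned gate, draw arcs to the at most two arguments of its selected cheapest option. Let $\ell(a)$ be the distance from $q$ to $a$ along these arcs.

For each reachable unpinned node $a$, replace its cap by

$$\min\{\kappa(a),\ \sigma^{\ell(a)}v(a)\}. \tag{18}$$

If this lowers the cap of a gate, designate its selected option.

The new caps are not below the present values. Hence no value changes, and (a) is preserved.

To check (b), let $g$ be a gate whose cap was lowered. It was unpinned, so $v(g)=\sigma t(g)$. Each argument $a$ of its designated option now has a cap of at most $\sigma^{\ell(g)+1}v(a)$. This follows from (18) if $a$ was unpinned, and from $\kappa(a)=v(a)$ otherwise. By monotonicity and homogeneity, the price at these caps is at most

$$\sigma^{\ell(g)+1}t(g)=\sigma^{\ell(g)}v(g),$$

which is the new cap of $g$. For all other gates, lowering caps preserves (b).

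The node $q$ is now pinned. Report its value and, if it is a gate, its designated option.

*Step 3: Raising tolls.* Call a corridor *touched* if one of its tolls has a cap below $R$. All tolls are at least 1, so (18) can bring the cap of a toll below $R$ only if $\ell(a)\le h-1$. Inputs are leaves of the breadth-first search tree from $q$, and each node of this tree has at most two children. There are therefore at most $2^{h-1}=N/2$ such tolls.

It follows that a read touches at most $N/2$ new corridors. Each of them still has at least $N/2$ tolls whose caps are at least $R$. Raise all these tolls to $R$ before the next read.

This preserves (a) and (b). By (17), values can only increase, and they cannot exceed their caps. Thus a pinned node stays pinned, with the same value and the same designated option. All earlier answers remain correct.

*Step 4: The resulting plant.* After $T$ steps, fix the tolls and the run. They agree with every answer given, so the deterministic controller follows the simulated trajectory on this fixed instance.

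By the choice of $K$, some corridor is untouched and has all its tolls equal to 1. Hence $J^*\le N\le\gamma$ everywhere, and $J^*(x_0)=N$. Since every toll is at least 1, Assumption 3 holds.

If the controller has not reached the origin in $T$ steps, it has paid at least $T\ge NR$. Otherwise, it has paid all tolls of one corridor. This corridor is touched, since a paid toll either equals $R$ or is pinned at $1<R$. At least $N/2$ of its tolls therefore equal $R$.

In both cases, the cost is at least $N(1+R)/2$. Finally, $R=N^s\ge(\gamma/2)^s$. ∎

**Corollary 5.1:** For $\gamma\ge2$, let $\rho^*(\sigma,\gamma)$ be the infimum of the cost ratios that binary schemes can guarantee over all runs and all finite plants satisfying Assumptions 1–3. Here the number of reads per step may depend on $\sigma$ and $\gamma$, but not on the plant. Then

$$\frac{1+(\gamma/2)^{s}}{2}\ \le\ \rho^*(\sigma,\gamma)\ \le\ \sigma^5(1+s)^{1+s}(\gamma+1)^{s}.$$

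In particular, $\rho^*=\Theta(\gamma^{\log_2\sigma})$ for each fixed $\sigma$. Along parameter sequences with $\gamma\ge4$, we have $\rho^*\to1$ if and only if $(\sigma-1)\ln\gamma\to0$.

*Proof:* The bounds follow from Theorem 5.2 and from Corollary 4.1 with $\varepsilon\to0$. For the last assertion, use $(\gamma/2)^s\ge\gamma^{s/2}$ and the fact that $s/(\sigma-1)\to1/\ln2$ as $\sigma\to1$. ∎

*Remark 5.2:* A restriction such as Definition 5.1 is needed for a lower bound. For example, storing $V^p$ within a factor $\sigma$ amounts to storing $V$ within $\sigma^{1/p}$, and fitting residuals refines the precision in a similar way. The theorems do not cover such schemes, or schemes such as policy iteration in which later gates depend on earlier selections. The accurate online minimization of Section IV-B also lies outside Definition 5.2.

## VI. Examples

*Example 6.1:* Let $\gamma=1000$ and $\sigma=1.01$. This error is ten times the limit in (4), so by Theorem 5.1 no one-step scheme has a performance guarantee. From (6), $\rho<1.18$. Take $\theta=5$, $\delta=\gamma+1$ and $\varepsilon=0.01$. Then (13) holds for $i=18$, and the resulting controller is stabilizing with cost below $1.19J^*$. For $\gamma=10^6$ and the same error, $\theta=6$ and $i=29$ give a cost below $1.32J^*$.

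*Example 6.2:* This example shows that two-state critics can be small even when $\gamma$ is large. Consider

$$x_{k+1}=Ax_k+B\big(u_k+f(x_k)\big),\qquad U(x,u)=|x|^2+|u|^2,$$

where $x\in\mathbb R^n$, the pair $(A,B)$ is stabilizable, $f(0)=0$, and $f$ is $L$-Lipschitz.

In terms of $w=u+f(x)$, the trajectories form a linear space. The map $(x,w)\mapsto(x,w-f(x))$ and its inverse are $(1+L)$-Lipschitz. Hence $J^*$ is continuous and comparable to the optimal cost of the linear problem, and Assumptions 1–3 hold. Weak actuation can make $\gamma$ arbitrarily large.

Let $E_N$ be the subspace of pairs $p=(x,y)$ that can be joined in exactly $N$ steps, and let $C_N(p)$ be the least cost of doing so. Let $|p|_N^2$ be the same quantity for $f=0$. Then $|\cdot|_N$ is a Euclidean norm on $E_N$, and superposition of trajectories gives

$$\sqrt{C_N(p)}\ge\frac{|p|_N}{1+L},\qquad \Big|\sqrt{C_N(p)}-\sqrt{C_N(p')}\Big|\le(1+L)\,|p-p'|_N .$$

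Divide each shell $2^l\le|p|_N<2^{l+1}$ into at most $(1+8/\xi)^{2n}$ cells of diameter at most $\xi2^l$, and let $\{0\}$ be a separate cell. On a cell, $C_N$ varies by a factor of at most $\tau=(1+(1+L)^2\xi)^2$.

Use only controls as options at iteration 1, and only states afterwards. On each cell of $E_{2^{j-1}}$, let $\hat D_j$ be the constant $\tau\sup\Gamma_j$. Since $\tau>1$, approximate minimization gives actors that satisfy the left inequality in (7). By induction, $\hat D_j\le\tau^{2j}C_{2^{j-1}}$. With a goal actor accurate within the factor $\tau$, Lemma 3.2 gives

$$\hat V_i\le\tau^{2i+1}\Big(1+\theta\delta\beta^{2^{i-1}}\Big)J^*.$$

Let $0<\varepsilon\le1$, $\theta=4$ and $\delta=\gamma+1$. Take the least $i$ with $2^{i-1}\ge(\gamma+1)\ln(12\delta/\varepsilon)$, and choose $\xi$ so that $\tau^{2i+1}=1+\varepsilon/3$. Then $\hat V_i\le(1+\varepsilon)J^*\le\theta\Psi/2$. By Theorem 4.1, the controller is stabilizing and its cost is at most $(1+\varepsilon)J^*$.

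Each of the $i$ critics has at most $\big(c(1+L)^2i/\varepsilon\big)^{2n}$ entries per shell, where $c$ is an absolute constant. For fixed $n$, $L$ and $\varepsilon$, this is polylogarithmic in $\gamma$.

## VII. Conclusion

The condition $\sigma<1+1/\gamma$ is the exact limit of monotone ADP with one-step backups, and it disappears when critics between pairs of states are composed. Under Assumptions 1–4, every finite uniform relative error then permits stabilization. The cost ratio is of order $\gamma^{\log_2\sigma}$, which is optimal among binary monotone schemes with bounded reads. The accuracy needed for near-optimal control is thereby relaxed from order $1/\gamma$ to order $1/\log\gamma$. These results concern deterministic plants with a known model. Disturbances and model errors remain to be studied.

## References

[1] P. J. Werbos, "Approximate dynamic programming for real-time control and neural modeling," in *Handbook of Intelligent Control*. Van Nostrand Reinhold, 1992.

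[2] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, no. 8, 2006.

[4] D. Liu and Q. Wei, "Finite-approximation-error-based optimal control approach for discrete-time nonlinear systems," *IEEE Trans. Cybern.*, vol. 43, no. 2, 2013.

[5] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095.

[6] A. Heydari, "Stability analysis of optimal adaptive control using value iteration with approximation errors," arXiv:1710.08530.

[7] B. Scherrer and B. Lesner, "On the use of non-stationary policies for stationary infinite-horizon Markov decision processes," in *Proc. NIPS*, 2012.

[8] G. Weisz, A. György, T. Kozuno, and C. Szepesvári, "Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs," in *Proc. NeurIPS*, 2022.

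[9] B. D. O. Anderson, "Second-order convergent algorithms for the steady-state Riccati equation," *Int. J. Control*, vol. 28, 1978.

[10] L. P. Kaelbling, "Learning to achieve goals," in *Proc. IJCAI*, 1993.

[11] T. Jurgenson, O. Avner, E. Groshev, and A. Tamar, "Sub-goal trees: A framework for goal-based reinforcement learning," in *Proc. ICML*, 2020.

[12] S. Park, A. Oberai, P. Atreya, and S. Levine, "Transitive RL: Value learning via divide and conquer," preprint, 2025.

[13] U. Zwick, "All pairs shortest paths using bridging sets and rectangular matrix multiplication," *J. ACM*, vol. 49, no. 3, 2002.

[14] N. J. Higham, "The accuracy of floating point summation," *SIAM J. Sci. Comput.*, vol. 14, no. 4, 1993.

[15] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell Syst. Tech. J.*, vol. 38, 1959.

[16] L. L. Campbell, "A coding theorem and Rényi's entropy," *Inf. Control*, vol. 8, 1965.

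[17] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" in *Proc. ICLR*, 2020.
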